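# MONOTONE SURROGATE-AUGMENTED ESTIMATION FOR ADAPTIVE BENCHMARK EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a benchmark evaluator fits its surrogate to the queried answers, one additional correct answer can lower a model's score by as much as the standard error of random sampling. We show that this defect can be removed for every surrogate class. The *Monotone Surrogate-Augmented estimator* (MSA) is exactly unbiased, and every correct answer raises it by that answer's inverse-probability weight, up to a factor $1\pm\epsilon$. With $k$ queries and $j$ candidate surrogates, its variance is at most $(1+\epsilon)V_*/k+O(\log j/k^2)$, where $V_*$ is the residual second moment of the best surrogate. Under uniform sampling this rate is minimax among all estimators, so monotonicity costs at most a constant factor. Estimators with answer-independent weights can need almost quadratically more queries. We also construct an adaptive evaluator that stays monotone when answers change which questions are asked. It matches the residual second moment of the best of $j$ surrogate–policy pairs with leading constant $1+\epsilon$, at an additional error of $\widetilde O(\log j/k)$.

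## 1 INTRODUCTION

Accuracy on a random subset of a benchmark never falls when the model answers one more question correctly. Surrogate-assisted evaluators give up this property in exchange for lower variance. They use the queried answers to update a predictor and to choose later questions (Zrnic & Candès, 2024; Wu et al., 2026). The ASA-LV estimator (Anonymous, 2026), our starting point, also rebuilds every contribution with the final predictor. It then applies the aggregation rule of Lee & Valiant (2022) to limit the influence of individual contributions. In its error bounds, the complexity of the surrogate class multiplies the leading term.

Limiting each contribution does not limit each answer, because one answer can change the fit and hence all contributions at once. Let $f$ indicate half of a large benchmark. Sample $k$ questions uniformly, and choose between $f$ and $1-f$ by least squares. If a fraction $\hat p>1/2$ of the sample lies in the support of $f$, the two choices adjust the sample mean by $-(\hat p-1/2)$ and $+(\hat p-1/2)$, respectively. Start with all answers wrong, and correct those in the support of $f$ one at a time. At some step the fit switches to $f$, and the score *drops* by $2\hat p-1-O(1/k)$. This is typically of order $k^{-1/2}$. Lee–Valiant aggregation with a fixed calibration mass changes it by only $O(1/k)$.

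A leaderboard built in this way can rank a model below a competitor whose correct answers are a strict subset of its own. The familiar remedy is a weighted mean with nonnegative weights chosen before the answers are seen. Such weights can exploit a low-dimensional linear space of surrogates, but we show that they can fail completely for a class of only $8k$ surrogates. The question is whether the benefits of learning from the answers require these reversals.

We prove that they do not. First, MSA combines monotonicity, bounded influence and exact unbiasedness with a variance bound in which class complexity enters only at order $k^{-2}$. Second, a margin-clipping construction extends monotonicity to adaptive querying without first-order loss. Third, lower bounds show that MSA has the optimal rate under uniform sampling and that its nonlinearity is necessary.

## 2 RELATED WORK

Prediction-powered and active inference correct predictions with sampled residuals (Angelopoulos et al., 2023; Zrnic & Candès, 2024). Factorized Active Querying applies this approach to benchmarks (Wu et al., 2026), and Ma & Candès (2026) optimize the labeling policy over a class. Cross-fitting preserves unbiasedness when the predictor is learned (Chernozhukov et al., 2026). Combined with standard aggregation bounds, it already gives variance rates of our form. To our knowledge, no earlier method attains these rates for general classes while remaining monotone in the answers.

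Score reversals are known in multidimensional item-response theory (IRT) as *paradoxical results* (Hooker et al., 2009; Jordan & Spiess, 2012). That literature concerns estimates of latent abilities, whereas our target is accuracy on the benchmark. For linear surrogates, monotone estimators come from range-restricted calibration (Deville & Särndal, 1992), rounding under linear constraints (Bansal, 2019) and positive quadrature (Hayakawa et al., 2022; Neumayer et al., 2026). Model calibration handles nonlinear fits (Wu & Sitter, 2001), but its weights depend on the answers, so their positivity does not imply monotonicity. General procedures for repairing monotonicity have cost exponential in the number of inputs (Gergatsouli et al., 2020).

Our construction uses several existing tools. The correction term is a smoothed Lipschitz extension (McShane, 1934), a device also used in differential privacy (Kasiviswanathan et al., 2013). Three cyclic folds are used by Avramidis & Wilson (1993), and our Gibbs risk calculation follows Zhang (2006) and Catoni (2007). The adaptive estimator uses perturbed leaders (Kalai & Vempala, 2005) and a stability margin in the spirit of Dwork & Lei (2009). The new steps are the exact centering of the extension without further queries, the bound on its remaining fluctuation, and the switching rule of Lemma 2.

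## 3 PROBLEM FORMULATION

Let $y\in\{0,1\}^n$ be a model's fixed correctness vector, with accuracy $\mu=n^{-1}\sum_i y_i$. An *evaluator* draws a seed independently of $y$, queries at most $k$ answers, possibly adaptively, and returns $T(y)$. All probabilities refer to the seed.

The evaluator is *monotone* if, for every seed,
$$y\le y'\ \text{coordinatewise}\quad\Longrightarrow\quad T(y)\le T(y').$$
For an adaptive evaluator, the two runs may ask different questions.

A surrogate is a vector $f\in[0,1]^n$, with known mean $\bar f$. A query distribution $q$ satisfies $q(i)\ge\tau/n$ for an exploration floor $\tau\in(0,1]$. Write $w(i)=1/\{nq(i)\}\le1/\tau$. The augmented contribution of a draw $I\sim q$ and its residual second moment are
$$Z=\bar f+w(I)\{y_I-f(I)\},\qquad V(f,q)=\frac1n\sum_{i=1}^n w(i)\{y_i-f(i)\}^2. \tag{1}$$
Then $\mathbb EZ=\mu$ and $\operatorname{Var}Z=V(f,q)-(\mu-\bar f)^2$. We compare our estimators with $V_*/k$, where $V_*$ is the smallest value of $V$ among the candidates. The best candidate depends on the unknown $y$, and no candidate is assumed to be correctly specified. Sampling is with replacement, and $C$ denotes universal constants.

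## 4 OUR MSA ESTIMATORS

**Soft-maximum correction.** Fix $q$, a tolerance $\epsilon\in(0,1]$, and any probability distribution $\pi$ on surrogates, for example one built from historical responses. Define the control variate, the fitting cost and two constants by
$$u_f(i)=w(i)f(i)-\bar f,\qquad c_f(i)=w(i)^2\{y_i-f(i)\}^2,\qquad \lambda=\frac{\epsilon^2\tau}{16},\qquad \beta=\frac{\epsilon^3\tau^2}{32}.$$
For lists $a,b$ of $m$ questions each, let
$$G(a,b)=\frac1\lambda\log\int\exp\Big\{\lambda\sum_{i\in a}u_f(i)-\beta\sum_{i\in b}c_f(i)\Big\}\pi(df),\qquad \bar G(b)=\mathbb E\,G(A',b), \tag{2}$$
where $A'$ consists of $m$ independent draws from $q$. Only the answers in $b$ enter Eq. (2). In particular, computing $\bar G(b)$ requires no additional queries.

**Algorithm 1** Monotone Surrogate-Augmented estimator (MSA)

**Require:** Budget $k=3m$, query distribution $q$, prior $\pi$, tolerance $\epsilon$.

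1. Draw independent lists $A_1,A_2,A_3$, each of $m$ draws from $q$, and query their answers. Set $A_0=A_3$.
2. Return
$$T=\frac1k\sum_{s=1}^3\Big\{\sum_{i\in A_s}w(i)y_i-G(A_s,A_{s-1})+\bar G(A_{s-1})\Big\}. \tag{3}$$

If $\pi$ is a point mass, $T$ is the mean of the contributions in Eq. (1). Letting $\lambda\to0$ with $\beta$ fixed would give ordinary cross-fitting. Keeping $\lambda$ positive makes $G$ a soft maximum. Its value changes slowly with the answers even when the best-fitting surrogate jumps.

**Margin clipping.** For adaptive querying, let $(f_\theta,q_\theta)$, $\theta\in\Theta$, be $j\ge2$ candidate pairs, with weights $w_\theta$ and second moments $V_\theta$. For example, $q_\theta$ may be the uncertainty policy of $f_\theta$. Algorithm 2 repeatedly selects a promising pair. It allows a selection to move the score only as far as the margin by which that selection won.

**Algorithm 2** One run of adaptive MSA

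**Require:** Stage count $S$, sample sizes $p\le m$, tolerances $\epsilon,\delta$, initial candidate $\theta_0$.

1. Set $D=\log(2j/\delta)$, $a=600D^2/(\epsilon^2\delta^3\tau^2p)$ and $a_s=a+2^{-s}/\tau$.
2. For $s=0,\dots,S-1$:
   - Query $p$ draws $I_1,\dots,I_p$ from $q_{\theta_s}$. Let $B_s$ be their mean contribution under $(f_{\theta_s},q_{\theta_s})$.
   - Using independent standard exponential variables $E_{s,\theta}$, compute for every $\theta$
   $$\hat V_{s,\theta}=\frac1p\sum_{t=1}^p w_{\theta_s}(I_t)w_\theta(I_t)\{y_{I_t}-f_\theta(I_t)\}^2,\qquad K_{s,\theta}=\frac\tau2(\hat V_{s,\theta}+a_s)e^{-\epsilon E_{s,\theta}/D}.$$
   - Let $\theta_{s+1}$ minimize $K_{s,\theta}$, and let $M_s$ be the gap between the two smallest values.
3. Query $m$ draws from $q_{\theta_S}$, and let $T_S=B_S$ be their mean contribution under $(f_{\theta_S},q_{\theta_S})$.
4. For $s=S-1,\dots,0$, let $T_s$ be the projection of $T_{s+1}$ onto $[B_s-M_s,B_s+M_s]$. Return $T_0$.

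Adaptive MSA returns a trimmed mean of independent runs, projected onto $[0,1]$. Appendix B.3 specifies its parameters.

## 5 THEORETICAL GUARANTEES

For fixed $q$, write $V(f)=V(f,q)$ and
$$v_\pi=-\frac1{\beta m}\log\int e^{-\beta mV(f)}\pi(df).$$

**Theorem 1.** *For every $y$, $q$, $\pi$ and $\epsilon\in(0,1]$, MSA has the following properties.*

*(a) For every seed, if question $i$ is drawn $N_i$ times, changing $y_i$ from 0 to 1 increases $T$ by an amount between $(1-\epsilon)N_iw(i)/k$ and $(1+\epsilon)N_iw(i)/k$. In particular, MSA is monotone.*

*(b) $\mathbb ET=\mu$ and $\operatorname{Var}T\le(1+\epsilon)v_\pi/k$. If $\pi$ is uniform on $j$ surrogates, then*
$$\operatorname{Var}T\le(1+\epsilon)\Big\{\frac{V_*}{k}+\frac{96\log j}{\epsilon^3\tau^2k^2}\Big\}. \tag{4}$$

*(c) For every $\alpha\in(0,1)$, with $\ell=\log(2/\alpha)$ and with probability at least $1-\alpha$,*
$$|T-\mu|\le C\sqrt{\frac{v_\pi\ell}{k}}+\frac{C\ell}{\epsilon^{3/2}\tau k}.$$

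The soft maximum overfits, since it favors surrogates whose control variates happen to be large on the sample. Subtracting $\bar G$ removes the mean of this effect exactly. The proof shows that the remaining fluctuation is governed by the residuals of surrogates that fit the other fold well. The cyclic arrangement makes the three fold errors uncorrelated. Appendix A gives the details. The estimator does not depend on $\alpha$.

**Application to IRT and factor surrogates.** Anonymous (2026, Appendix B.2) constructs sup-norm $1/k$-nets with $\log j=O(d\log k)$ for $d$-parameter IRT and factor surrogates. Passing to such a net increases $V_*$ by at most $2/(\tau k)$. At fixed $\epsilon$ and $\tau$, MSA therefore has variance at most $(1+\epsilon)V_*/k+O(d\log k/k^2)$. The factor $d\log k$ is absent from the leading term. Moreover, flipping $h$ of the $k$ recorded answers moves the score by at most $(1+\epsilon)h/(\tau k)$. This holds even if the flips are chosen after seeing the sample, and it includes their effect on the fit.

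**Application to arbitrary learners.** Suppose a learning algorithm produces a surrogate $F$ from $m_0$ labeled draws. Draw those questions without querying them. Run the learner on all $2^{m_0}$ labelings, as in Hopkins et al. (2022), and let $\pi$ be uniform on the outputs. One output is $F$. Applying Eq. (4) conditionally gives a monotone unbiased estimator with variance at most $(1+\epsilon)\mathbb EV(F)/k+O(m_0/k^2)$. This construction takes exponential time.

The next theorem allows the query policy to be learned as well.

**Theorem 2.** *Let $k,j\ge2$ and $\epsilon,\alpha\in(0,1)$, and set*
$$V_*=\min_{\theta\in\Theta}V_\theta,\qquad \Delta=\Big(\frac{C\log(k/\alpha)}{\epsilon}\Big)^{C}\frac{\log j}{\tau k}.$$
*The parameters of adaptive MSA can be chosen, independently of $y$, so that it is monotone and never makes more than $k$ queries. For every $y$ it then satisfies*
$$\sqrt{\mathbb E(T-\mu)^2}\le(1+\epsilon)\sqrt{V_*/k}+\Delta$$
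*and, with probability at least $1-\alpha$,*
$$|T-\mu|\le(1+\epsilon)\sqrt{\frac{2V_*\log(3/\alpha)}{k}}+\Delta. \tag{5}$$

Monotonicity follows from a deterministic switching lemma. For accuracy, the random perturbations make each margin larger than the error of the current estimate, so clipping is rarely active. Early estimates are coarse and need large perturbations. Better policies then give better estimates, which permit smaller perturbations. Appendix B gives the proof. The leading term of Eq. (5) has the Gaussian constant $\sqrt2$ and no dependence on $j$.

For the lower bounds, define the *risk* of an evaluator on $(\mathcal F,\eta)$ as its largest mean squared error over all $y$ with $\min_{f\in\mathcal F}n^{-1}\|y-f\|_2^2\le\eta$.

**Theorem 3.** *There is a universal $c_0>0$ with the following properties. Let $1\le d\le k$ be integers, let $\eta\in[0,1]$, and let $n$ be sufficiently large in terms of $k$.*

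*(a) For some class of $2^d$ surrogates, every estimator based on $k$ uniform draws has risk at least $c_0(\eta/k+d/k^2)$.*

*(b) For some class of at most $(10k/d)^d$ surrogates, every adaptive $k$-query evaluator has risk at least $c_0(\eta/k+d/k^2)$.*

*(c) For some class of at most $8k$ surrogates, every estimator $b_0+\sum_ib_iy_i$ has risk at least $c_0/k$, even at $\eta=0$. Here the coefficients may be random but are independent of $y$, and at most $k$ of $b_1,\dots,b_n$ are nonzero.*

None of these bounds assumes monotonicity or unbiasedness. Part (a) matches Eq. (4) with $\epsilon=\tau=1$. By part (b), adaptive querying can improve this worst case by at most a logarithmic factor in the second term. On the class in part (c), MSA has risk $O(\log k/k^2)$ at $\eta=0$. Appendix C proves the theorem by standard testing and Bayes-risk arguments.

## 6 DISCUSSION AND LIMITATIONS

Under uniform sampling, an arbitrary surrogate class can be exploited at the optimal rate while every answer keeps nearly the influence it has in the sample mean. Learning the query policy is also compatible with monotonicity to first order.

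The adaptive result is less complete. Its estimator need not be exactly unbiased, and its logarithmic factors are too large for current benchmark budgets. Its remainder grows with $\log j$, whereas the lower bound grows with $\sqrt{\log j}$. The two agree up to powers of $\log k$ for fixed-dimensional classes, but we have not closed the gap in general. Unlike the ASA-LV analysis, our guarantees do not cover an arbitrary externally supplied adaptive policy. For continuous priors, evaluating Eq. (2) may be expensive. We have not optimized constants and report no experiments.

## A PROOF OF THEOREM 1

### A.1 Influence of one answer

Treat the $k$ recorded answers as separate variables, and flip the answer at one draw of question $i$. For every $f$, its cost $c_f(i)$ changes in absolute value by $w(i)^2|1-2f(i)|\le w(i)/\tau$. If the draw belongs to $b$, then for every list $a$ the value $G(a,b)$ changes by at most
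$$\frac\beta\lambda\cdot\frac{w(i)}\tau=\frac{\epsilon w(i)}2.$$
The same bound holds for the average $\bar G(b)$. The answer appears in exactly one pair $(G,\bar G)$ in Eq. (3), and it adds $w(i)$ to the weighted sum. Hence $kT$ increases by between $(1-\epsilon)w(i)$ and $(1+\epsilon)w(i)$. Flipping the $N_i$ draws in turn proves part (a).

### A.2 Error decomposition

Define
$$r_f(i)=u_f(i)-\{w(i)y_i-\mu\}=w(i)\{f(i)-y_i\}-(\bar f-\mu).$$
For $I\sim q$,
$$\mathbb Er_f(I)=0,\qquad \mathbb Er_f(I)^2\le\mathbb Ec_f(I)=V(f).$$
Since $|r_f|\le2/\tau$ and $c_f\le\tau^{-2}$, our constants satisfy
$$|\lambda r_f|\le\epsilon/8,\qquad 0\le\beta c_f\le\epsilon/32,\qquad \lambda^2=\epsilon\beta/8. \tag{6}$$

Fix a fold $s$, write $A_s=(I_1,\dots,I_m)$ and $B=A_{s-1}$, and let
$$X_f=\lambda\sum_{t=1}^mr_f(I_t)-\beta\sum_{i\in B}c_f(i),\qquad \Lambda=\log\int e^{X_f}\pi(df),\qquad \rho(df)=e^{X_f-\Lambda}\pi(df).$$
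Put $W=\Lambda/\lambda$. The term $w(i)y_i-\mu$ does not depend on $f$, so
$$G(A_s,B)=\sum_t\{w(I_t)y_{I_t}-\mu\}+W,\qquad \bar G(B)=\mathbb E[W\mid B].$$
Consequently $k(T-\mu)=D_1+D_2+D_3$, where $D_s=\mathbb E[W\mid B]-W$.

Each $D_s$ has mean zero given the two folds other than $A_s$. This proves unbiasedness. With indices taken modulo 3, $D_{s-1}$ is a function of those two folds. Thus the $D_s$ are pairwise uncorrelated, and
$$k^2\operatorname{Var}T=3\,\mathbb E\operatorname{Var}(W\mid B). \tag{7}$$

### A.3 Variance

Let $\rho_*(df)\propto e^{-\beta mV(f)}\pi(df)$ and $\kappa=\mathrm{KL}(\rho_*\|\pi)$. The definition of $v_\pi$ and Jensen's inequality give
$$\beta m\int V\,d\rho_*+\kappa=\beta mv_\pi,\qquad \Lambda\ge\int X_f\,\rho_*(df)-\kappa. \tag{8}$$

**Lemma 1.** *We have $\mathbb E\int V\,d\rho\le v_\pi/(1-\epsilon/7)$. The same holds if one term $\lambda r_f(I_t)$ is omitted from $X_f$.*

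*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. By Eq. (6),
$$\mathbb Ee^{\lambda r_f(I)}\le e^{\epsilon\beta V(f)/8},\qquad \mathbb Ee^{-\beta c_f(I)}\le e^{-(1-\epsilon/64)\beta V(f)}. \tag{9}$$
With $\gamma=(1-\epsilon/7)\beta m$, independence gives $\mathbb Ee^{X_f+\gamma V(f)}\le1$, whether or not a term is omitted. Integrating over $\pi$ and applying Jensen's inequality twice,
$$1\ge\mathbb E\Big[e^\Lambda\int e^{\gamma V}d\rho\Big]\ge\exp\Big\{\mathbb E\Lambda+\gamma\,\mathbb E\int V\,d\rho\Big\}.$$
Eq. (8) gives $\mathbb E\Lambda\ge-\beta mv_\pi$ in both cases, which proves the claim. □

Let $W_t$ and $\rho_t$ be defined with the term $\lambda r_f(I_t)$ omitted. Then
$$W-W_t=\frac1\lambda\log\int e^{\lambda r_f(I_t)}\rho_t(df).$$
For any random variable with $|\xi|\le x\le1$,
$$|\log\mathbb Ee^\xi|\le(1+x)\,\mathbb E|\xi|. \tag{10}$$
Indeed, $\mathbb E\xi\le\log\mathbb Ee^\xi\le\mathbb E(\xi+\xi^2)$. Since $I_t$ is independent of $\rho_t$, Eq. (10) and Lemma 1 yield
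$$\mathbb E(W-W_t)^2\le(1+\epsilon/8)^2\,\mathbb E\int V\,d\rho_t\le\frac{(1+\epsilon/8)^2}{1-\epsilon/7}v_\pi\le(1+\epsilon)v_\pi.$$
The Efron–Stein inequality, applied given $B$, now shows
$$\mathbb E\operatorname{Var}(W\mid B)\le\sum_t\mathbb E(W-W_t)^2\le(1+\epsilon)mv_\pi.$$
Together with Eq. (7), this proves the variance bound. For a uniform prior, $v_\pi\le V_*+\log j/(\beta m)$, which gives Eq. (4).

### A.4 Tails

We use the following consequence of Boucheron et al. (2005, Theorem 2). Let $W$ be a function of independent variables, and let $W_t'$ be its value after resampling the $t$-th variable. Write $\mathbb E'$ for expectation over the resampling. Then, for $p\ge2$,
$$\|W-\mathbb EW\|_p\le C\sqrt p\,\Big\|\sum_t\mathbb E'(W-W_t')^2\Big\|_{p/2}^{1/2}. \tag{11}$$
In our case $W_t'-W=\lambda^{-1}\log\int e^{\lambda\{r_f(I_t')-r_f(I_t)\}}\rho(df)$. By Eq. (10) with $x=1/4$, the sum in Eq. (11) is at most $2\Xi$, where
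$$\Xi=\int\Big\{\sum_tr_f(I_t)^2+mV(f)\Big\}\rho(df).$$

We bound an exponential moment of $\Xi$. Since $\beta r_f^2\le\lambda|r_f|$, the variable $\xi=\lambda r_f(I)+\beta r_f(I)^2/4$ satisfies $|\xi|\le1$ and
$$\xi^2\le\tfrac{25}{16}\lambda^2r_f(I)^2\le\beta r_f(I)^2/5.$$
Thus $\mathbb Ee^\xi\le e^{9\beta V(f)/20}$. Because $9/20+1/4<63/64$, Eq. (9) and Jensen's inequality give
$$\mathbb Ee^{\Lambda+\beta\Xi/4}\le1.$$

Next use Eq. (8), and apply $e^x\le1+x+x^2$ to the $\rho_*$-averages of $-\lambda r_f$ and $\beta c_f$. This gives
$$\mathbb Ee^{-\Lambda}\le\exp\Big\{\kappa+m\big(\lambda^2+\tfrac{33}{32}\beta\big)\int V\,d\rho_*\Big\}\le e^{2\beta mv_\pi}.$$
By Cauchy–Schwarz, $\mathbb Ee^{\beta\Xi/8}\le e^{\beta mv_\pi}$. Hence $\Pr\{\Xi>8mv_\pi+8x/\beta\}\le e^{-x}$ and $\|\Xi\|_{p/2}\le8mv_\pi+4p/\beta$.

Apply Eq. (11) given $B$, raise it to the power $p$, and average over $B$. Summing the norms over the three folds yields
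$$\|T-\mu\|_p\le C\sqrt{pv_\pi/k}+Cp/(k\sqrt\beta).$$
Markov's inequality with $p=\max\{2,\ell\}$ proves part (c). □

### A.5 Numerical centering

Each $\bar G(B)$ may be replaced by an average of $G(A',B)$ over $J$ independent simulated lists, drawn as part of the seed. The proofs of part (a) and of unbiasedness are unchanged. Since $v_\pi\le1/\tau$, the decomposition in Appendix A.2 gives
$$\mathbb E\operatorname{Var}\{G(A',B)\mid B\}\le2m/\tau+2(1+\epsilon)mv_\pi\le6m/\tau.$$
The simulation therefore adds at most $6/(\tau kJ)$ to the variance. For a finite class with precomputed means, taking $J=k$ retains the rate in Eq. (4) and uses $O(jk^2)$ operations.

## B PROOF OF THEOREM 2

### B.1 Monotone switching

**Lemma 2.** *Let $B$, $K_\theta$ and $U_\theta$ be functions of $y$. Suppose every $U_\theta$ and every $B+K_\theta-K_{\theta'}$ is nondecreasing. Let $\hat\theta(y)$ minimize $K_\theta(y)$, and let $M(y)$ be the gap between the two smallest values. Then the projection $U$ of $U_{\hat\theta}$ onto $[B-M,B+M]$ is nondecreasing.*

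*Proof.* Let $y\le y'$ have minimizers $\theta$ and $\theta'$. If $\theta=\theta'$, then at both inputs
$$B+M=\min_{\phi\ne\theta}(B+K_\phi-K_\theta),\qquad B-M=\max_{\phi\ne\theta}(B+K_\theta-K_\phi).$$
Neither endpoint decreases, nor does the projected value $U_\theta$. Hence $U(y)\le U(y')$.

If $\theta\ne\theta'$, then
$$U(y)\le(B+M)(y)\le(B+K_{\theta'}-K_\theta)(y)\le(B+K_{\theta'}-K_\theta)(y')\le(B-M)(y')\le U(y').\qquad\square$$

Let the seed contain the exponential variables and, for every stage and candidate, a list of draws. Only the list of the selected candidate is queried. Fix a stage $s$ and the value of $\theta_s$. Flipping a recorded answer to question $i$ from 0 to 1 raises $B_s$ by $w_{\theta_s}(i)/p$. It changes each $K_{s,\theta}$ by at most half as much, because $\tau w_\theta\le1$ and $E_{s,\theta}\ge0$. Thus every $B_s+K_{s,\theta}-K_{s,\theta'}$ is nondecreasing.

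For each fixed $\theta_S$, the value $T_S$ is nondecreasing. Lemma 2 and backward induction show that $T_s$ is nondecreasing for each fixed $\theta_s$. Since $\theta_0$ is fixed, each run is monotone. Trimmed means and projection onto $[0,1]$ preserve monotonicity.

### B.2 Accuracy of one run

**Lemma 3.** *Let $\epsilon\le1/10$, $\delta<1$, $p\le k$ and $S=\lceil\log_2k\rceil+1$. With probability at least $1-5S\delta$,*
$$T_0=B_S\qquad\text{and}\qquad V_{\theta_S}\le v:=(1+4\epsilon)V_*+6a.$$

*Proof.* Given the earlier stages, each of the following fails with probability at most $\delta$.

1. *For all $\theta$, $|\hat V_{s,\theta}-V_\theta|\le\epsilon V_\theta+a/2$.* The summands have mean $V_\theta$ and lie in $[0,\tau^{-2}]$. Bernstein's inequality and a union bound give deviations at most $\sqrt{2V_\theta D/(\tau^2p)}+D/(3\tau^2p)$. This is at most $\epsilon V_\theta+D/(\epsilon\tau^2p)$.
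2. *For all $\theta$, $E_{s,\theta}\le D$.* This follows from a union bound.
3. *The ratio of the two smallest scores exceeds $e^{\epsilon\delta/D}$.* Given the draws and the other perturbations, $\theta$ wins when $E_{s,\theta}$ exceeds some threshold $x$. It wins by this ratio when $E_{s,\theta}>x+\delta$. Now use $\Pr\{E>x+\delta\}\ge e^{-\delta}\Pr\{E>x\}$ and sum over $\theta$.
4. *$|B_s-\mu|\le\sqrt{V_{\theta_s}/(p\delta)}$.* This is Chebyshev's inequality, and it also applies at $s=S$.

Assume that all $4S+1$ events hold. Comparing the winner with the best candidate, items 1 and 2 give
$$(1-\epsilon)V_{\theta_{s+1}}\le\hat V_{s,\theta_{s+1}}+a_s\le e^\epsilon\{(1+\epsilon)V_*+2a_s\}.$$
Hence $V_{\theta_{s+1}}\le(1+4\epsilon)V_*+3a_s$. Since $a_{S-1}\le2a$, this proves $V_{\theta_S}\le v$.

Fix $s<S$. The $a_s$ decrease, $a_{s-1}\le2a_s$, and $V_{\theta_0}\le1/\tau\le a_0$. Therefore both $V_{\theta_s}$ and $V_{\theta_S}$ are at most $6(V_*+a_s)$. By item 4,
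$$|B_S-B_s|^2\le\frac{24(V_*+a_s)}{p\delta}.$$
By items 1 and 2, every score is at least $\tau e^{-\epsilon}(V_*+a_s)/4\ge\tau(V_*+a_s)/5$. Item 3 then gives
$$M_s^2\ge\frac{\epsilon^2\delta^2\tau^2(V_*+a_s)^2}{25D^2}\ge\frac{24(V_*+a_s)}{p\delta},$$
where the last step uses $V_*+a_s\ge a$. Thus $B_S$ lies in every clipping interval, and $T_0=B_S$. □

### B.3 Aggregation

Assume first that $\epsilon\le1/10$. Take $S$ as in Lemma 3, and set
$$h=\Big\lceil\log\frac{6k^2}\alpha\Big\rceil,\quad R=\Big\lceil\frac{324h^3}{\epsilon^2}\Big\rceil,\quad \delta=\frac1{15RS},\quad p=\Big\lfloor\frac{\epsilon k}{RS}\Big\rfloor,\quad m=\Big\lfloor\frac{(1-\epsilon)k}R\Big\rfloor.$$
If $p=0$, then $\Delta\ge1$ for a suitable $C$, and the constant output $1/2$ suffices. Otherwise perform $R$ independent runs. Discard the $h$ largest and $h$ smallest outputs, and let $\widetilde T$ be the mean of the rest. The estimator $T$ is its projection onto $[0,1]$. The query count is $R(Sp+m)\le k$. Also $p\ge\epsilon k/(2RS)$ and $N:=Rm\ge(1-2\epsilon)k$.

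**Ideal outputs.** For run $r$, let $Y_r=B_S$ if $V_{\theta_S}\le v$, and let $Y_r=\mu$ otherwise. Given its first $S$ stages, $Y_r-\mu$ is either zero or a mean of $m$ independent centered terms. These terms have variance at most $v$ and absolute value at most $2/\tau$. Bernstein's moment-generating-function bound therefore holds for each $Y_r$, and the bounds multiply across runs.

Consequently the mean $\bar Y$ is unbiased with variance at most $v/N$, and
$$\Pr\Big\{|\bar Y-\mu|>\sqrt{\frac{2vx}N}+\frac{2x}{3\tau N}\Big\}\le2e^{-x}. \tag{12}$$
The same bound holds for each $Y_r$ with $m$ in place of $N$. Take $x=2h$, and note that $v\ge2h/(\tau^2m)$ and $2R\le e^h$. Except with probability $e^{-h}$,
$$\max_r|Y_r-\mu|\le\Gamma:=3\sqrt{vh/m}.$$

**Effect of trimming.** By Lemma 3, each output differs from $Y_r$ with probability at most $1/(3R)$. More than $h$ outputs differ with probability at most $3^{-h}$. Outside these two exceptional events, every retained output lies within $\Gamma$ of $\mu$.

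Center all values at $\mu$, and compare the sum of the retained outputs with the sum of all $Y_r$. After common terms cancel, at most $h$ terms remain in the first sum and at most $3h$ in the second. Changing the denominator from $R-2h$ to $R$ contributes at most $2h\Gamma/R$. Hence
$$|\widetilde T-\bar Y|\le\frac{6h\Gamma}R\le\epsilon\sqrt{v/N}, \tag{13}$$
except with probability $2e^{-h}\le\alpha/(3k^2)$.

**Conclusion of Theorem 2.** Projection onto $[0,1]$ cannot increase the error, and it bounds the error by one. Eq. (13) therefore gives
$$\sqrt{\mathbb E(T-\mu)^2}\le(1+\epsilon)\sqrt{v/N}+1/k.$$
Combining Eq. (13) with Eq. (12) at $x=\log(3/\alpha)$ gives the corresponding bound with probability at least $1-\alpha$. Finally,
$$\sqrt v\le(1+2\epsilon)\sqrt{V_*}+\sqrt{6a},\qquad a\le\frac{C(RS)^4\log^2(30jRS)}{\epsilon^3\tau^2k}.$$
This proves both claims with leading factor $1+C\epsilon$. Dividing the tolerance by a universal constant gives the stated form. □

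## C PROOF OF THEOREM 3

**The complexity term in part (a).** Take $d$ disjoint blocks of $\lfloor n/(2k)\rfloor$ questions. Each has mass at least $1/(3k)$ for large $n$. Let $\mathcal F$ consist of the indicators of all unions of blocks, and draw $y$ uniformly from $\mathcal F$. The sample misses each block with probability at least $1/2$. Every missed block adds at least $1/(36k^2)$ to the posterior variance of $\mu$. The Bayes risk is therefore at least $d/(72k^2)$.

**The complexity term in part (b).** Take $d$ groups of $g=\lceil8k/d\rceil$ blocks. The blocks are disjoint and contain $\lfloor n/(9k)\rfloor$ questions each, so each has mass at least $1/(10k)$. Independently for each group, $y$ is zero on the group with probability $1/2$. Otherwise it indicates one uniformly chosen block of the group. All remaining answers are zero. Let $\mathcal F$ be the support of this prior, which has size $(g+1)^d\le(10k/d)^d$.

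Given the seed and the transcript, the groups remain independent. Consider a group in which no correct answer was seen and $t\le g/2$ blocks were probed. Its posterior probability of being nonzero is $(1-t/g)/(2-t/g)\in[1/3,1/2]$. On average $d/2$ groups are zero, and at most $2k/g\le d/4$ groups have more than $g/2$ blocks probed. The expected posterior variance is thus at least $(d/4)(2/9)(10k)^{-2}$.

**The residual term in parts (a) and (b).** If $\eta\le1/k$, the preceding bounds already suffice. Otherwise put $\zeta=\sqrt{\eta/k}/8$. Draw the answers independently with success probability $p_0=\eta/4$ or $p_1=p_0+\zeta$. For any adaptive evaluator, the transcript laws have Kullback–Leibler divergence at most $k\zeta^2/\{p_0(1-p_0)\}\le1/12$. By Pinsker's inequality, for some $b\in\{0,1\}$ the event $|T-p_b|\ge\zeta/2$ has probability at least $0.39$ under $p_b$.

For large $n$, $|\mu-p_b|\le\zeta/4$ with probability at least $0.9$. On this event $\mu\le\eta$, so $y$ is admissible because both classes contain the zero vector. Some admissible $y$ therefore has $\Pr\{|T-\mu|\ge\zeta/4\}\ge1/4$. Its mean squared error is at least $\zeta^2/64$. The larger of the two lower bounds is at least half their sum, which proves (a) and (b).

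**Part (c).** Let $N\in[2k,4k)$ be a power of two. Take $N$ disjoint blocks of $\lfloor n/N\rfloor$ questions, each of mass at least $1/(5k)$. For every row $\sigma$ of an $N\times N$ Hadamard matrix, include in $\mathcal F$ the two vectors with block values $(1\pm\sigma)/2$ and zeros elsewhere.

Let $x\in\mathbb R^N$ record each block's total coefficient minus its mass. At least $k$ blocks have no nonzero coefficient, so $\|x\|_2^2\ge1/(25k)$. The errors at the two vectors associated with $\sigma$ differ by $\langle x,\sigma\rangle$. The average of their squares is therefore at least $\langle x,\sigma\rangle^2/4$. Averaging over the rows gives $\|x\|_2^2/4\ge1/(100k)$. Taking expectations over the coefficients completes the proof. □
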